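# The Strength of Mixed-Integer Rounding and Dual Decomposition for Two-Stage Stochastic Integer Programs at High Volume

Claude

*Autonomous unpublished manuscript*

We study two-stage stochastic programs with general integer first-stage variables whose right-hand sides are multiplied by a large volume $\rho$. Our main results assume continuous recourse, a continuous and suitably decaying demand density, a nondegenerate optimum of the linear relaxation, and integer points on its optimal face. They hold up to an error $o(1/\rho)$. The integrality gap is $1/\rho$ times the value of a closest vector problem in a lattice of some rank $r$. The Lagrangian bound of dual decomposition has an explicit form and is attained by at most one mixed-integer rounding (MIR) inequality per scenario. Random bundles of $o(\rho)$ scenarios do not improve it, whereas bundles much larger than $\rho$ close the gap. If the whole right-hand side is random and the optimal face has dimension at least two, then for almost every technology matrix the Lagrangian bound is no better than the linear relaxation. In contrast, one round of MIR applied to the expected recourse function closes at least $1/(5r^2)$ of the gap, and $O(r^2)$ rounds are at least as strong as dual decomposition. We also give a first-order analysis for mixed-integer recourse.

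*Key words*: Stochastic integer programming; mixed-integer rounding; dual decomposition; closest vector problem

## 1. Introduction

Staffing and capacity planning models choose integer quantities before demand is known. They are usually solved by decomposition, and success depends on the quality of the bound that the decomposition delivers. Benders decomposition is cheap, but gives only the bound of the linear programming (LP) relaxation. Dual decomposition solves an integer program for each scenario. Its Lagrangian bound dominates everything obtainable from cuts that are valid for single scenarios, and it is the usual benchmark of strength.

In a study of multiclass service systems, Bodur and Luedtke (2014) proposed a third option: apply mixed-integer rounding (MIR) to pairs of Benders inequalities. They did this both for single scenarios and for inequalities aggregated over all scenarios, and closed most of the gap in their experiments. They also proved, under sign or total unimodularity conditions, that the relative integrality gap is $O(1/\rho)$ when the volume is scaled by $\rho$. Their work leaves open how strong these cuts are. It is not clear how much is lost by using only two inequalities at a time, whether rounding before or after aggregation is better, or how either compares with dual decomposition.

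In this paper, we answer these questions for high volumes. We assume continuous recourse, a demand distribution with a continuous and suitably decaying density, and a nondegenerate LP optimum, and we consider volumes at which the optimal face contains integer points. Section 3 gives the exact conditions. The following statements hold up to an additive error $o(1/\rho)$.

1. The integrality gap equals $1/\rho$ times the value of a closest vector problem, of some rank $r$, defined by the Hessian of the expected recourse function (Theorem 1).
2. The Lagrangian bound is the value of an explicit convex problem. It is attained by adding at most one MIR inequality per scenario, derived from two Benders inequalities. No integer subproblem is needed (Theorem 2).
3. Random bundles of $B$ scenarios have a threshold at $B\asymp\rho$. They give no improvement if $B/\rho\to0$ and close the whole gap if $B/\rho\to\infty$ (Theorem 2).
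4. Dual decomposition is exact for all positions of the LP optimum relative to the lattice if and only if the kinks of the recourse function have rational normals that form a unimodular system. It gains nothing over the LP if no kink has a rational normal. When the whole right-hand side is random and $r\ge2$, the latter is the case for almost every technology matrix (Corollary 1).
5. One round of MIR on aggregated inequalities closes at least $1/(5r^2)$ of the gap. After $(r+1)(r+2)/2$ rounds the bound closes at least $1/(5r)$ of the gap and is at least the Lagrangian bound (Theorem 3).

Thus, in this regime, the customary ranking is reversed: cuts in the smallest Benders master problem are at least as strong as dual decomposition, and can close a gap that it leaves untouched. For mixed-integer recourse the gap has a finite limit. We compute it, and show that dual decomposition again closes none of it for almost every technology matrix, provided the LP optimum is interior to an optimal face of positive dimension (Theorem 4).

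These results are asymptotic in $\rho$ for a fixed instance. They concern the true demand distribution, not a fixed finite sample, and they do not apply to binary first-stage variables.

Section 2 reviews earlier work, and Section 3 defines the model and the bounds. The theorems are stated and proved in Section 4 and illustrated in Section 5.

## 2. Literature review

Dual decomposition is due to Carøe and Schultz (1999), who characterized its bound as the result of convexifying each scenario separately. Lagrangian cuts bring scenario convexification into Benders decomposition (Zou et al. 2019, Rahmaniani et al. 2020, Chen and Luedtke 2022). Grouping scenarios strengthens such bounds (Sandıkçı et al. 2013, Ryan et al. 2020). Dey et al. (2018) give worst-case guarantees for scenario-specific cuts in packing and covering problems, and Dey et al. (2026) analyze dual decomposition on random binary packing problems. Van der Laan and Romeijnders (2024) overcome the limits of scenario-wise cuts with scaled cuts, and Qu et al. (2026) report computational gains from lattice cuts.

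The two-inequality MIR procedure is from Nemhauser and Wolsey (1990). Kim and Mehrotra (2015) use MIR to convexify the recourse problem of a staffing model. The work closest to our comparison is Bodur et al. (2017), who study split cuts generated before and after projecting out the recourse variables. They show that cutting first is stronger for a single scenario, and that this need not be so with several. We are not aware of an earlier asymptotic formula for the Lagrangian bound, or of a threshold for the bundle size.

Theorem 1 is a stochastic counterpart of the theorem of Gomory (1965) that an integer program with a large right-hand side reduces to an LP and a group problem. Romeijnders et al. (2016) used the resulting periodicity to approximate mixed-integer recourse functions. Theorem 4 relies on their work, and its part (a) is close to their error bound. Curvature of the expected recourse function is a classical subject; see Schultz (1994). Split inequalities for quadratic functions appear in Burer and Letchford (2014), Park and Boyd (2015) and Modaresi et al. (2016). Certifying distance from a lattice by dual vectors goes back to Håstad (1988) and Banaszczyk (1993), and our Gaussian weights are those of Aharonov and Regev (2005).

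## 3. Problem formulation

Let $X=\{x\in\mathbb R^n:Dx\ge d\}$ be a nonempty polytope, with $D$ and $d$ integral. Let $A$ be an integer matrix and $\xi$ a random vector in $\mathbb R^m$. The recourse function is
$$Q(y,h)=\max_{k\in\mathcal K}\ (\alpha_k\cdot h-\theta_k\cdot y),\tag{1}$$
where $\mathcal K$ is finite. A second-stage LP with right-hand side $h-Ty$ has this form wherever it is finite. The $\alpha_k$ are then its dual vertices, $\theta_k=T^\top\alpha_k$, and we may take $A=I$. In a scheduling model, $A$ maps schedules to staffing levels. At volume $\rho$ the problem is
$$\nu_{\rm IP}=\min\{F_\rho(x):x\in\rho X\cap\mathbb Z^n\},\qquad F_\rho(x)=c\cdot x+\mathbb E\,Q(Ax,\rho\xi).\tag{2}$$
Dropping integrality gives $\nu_{\rm LP}$. All bounds depend on $\rho$, which we suppress. If $x^*$ solves the relaxation at volume one, then $t=\rho x^*$ solves it at volume $\rho$. We assume the following.

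**(A1)** $\xi$ has a continuous density $f$ with $f(\xi)\le C(1+|\xi|)^{-m-2}$.

**(A2)** The affine functions $Z_k(\xi)=\alpha_k\cdot\xi-\theta_k\cdot Ax^*$ are distinct, and no three of them lie on a line.

Condition (A2) is automatic when the whole right-hand side of the second-stage LP is random, because the $\alpha_k$ are then distinct vertices of a polyhedron. Under these two conditions $F_1$ has a gradient $g$ at $x^*$. Let $\Phi$ be the face of $X$ that minimizes $g\cdot x$, and let $L$ be the linear space parallel to it. We require strict complementarity.

**(A3)** $x^*$ lies in the relative interior of $\Phi$.

We let $\rho\to\infty$ through the integers for which the affine hull of $\rho\Phi$ contains an integer point. These include all multiples of some fixed integer. At other integer volumes, the first-stage constraints alone cause a gap of order at least one.

Let the columns of $U$ be a basis of the lattice $A(L\cap\mathbb Z^n)$, and let $r$ be its rank. The group $L\cap\mathbb Z^n$ is a direct summand of $\mathbb Z^n$. Hence there are integer matrices $P$ and $S$ such that $Au=UPu$ for $u\in L$, the columns of $S$ lie in $L$, and $PS=I$. Choose an integer point $x_\rho\in\rho\Phi$ at bounded distance from $t$, and set
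$$v(x)=P(x-x_\rho),\qquad x(v)=x_\rho+Sv,\qquad \tau_\rho=v(t).$$
The vector $\tau_\rho$ is bounded and congruent to $\rho Px^*$ modulo $\mathbb Z^r$. For bounded $v$ and large $\rho$, we have $x(v)\in\rho\Phi$.

For $k\ne l$, define
$$b_{kl}=U^\top(\theta_k-\theta_l),\qquad \kappa_{kl}=\frac1{|\alpha_k-\alpha_l|}\int_{\{Z_k=Z_l=\max_jZ_j\}}f,$$
where the integral is with respect to $(m-1)$-dimensional measure and $\kappa_{kl}=0$ if $\alpha_k=\alpha_l$. An unordered pair with $\kappa_{kl}>0$ and $b_{kl}\ne0$ is a *kink*. Our last assumption concerns the Hessian in lattice coordinates.

**(A4)** $r\ge1$, and $H=\sum_{\text{kinks}}\kappa_{kl}b_{kl}b_{kl}^\top$ is positive definite.

A kink is *rational* if $b_{kl}=\gamma p$ with $\gamma>0$ and $p$ a primitive integer vector. We call $p$ its *normal* and give $p$ the weight $\kappa_{kl}\gamma^2$. Let $w^*_p$ be the total weight given to $p$.

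**Limit problems.** Finitely supported weights $w_p\ge0$ on $\mathbb Z^r$ are *admissible* if $\sum_pw_ppp^\top\preceq H$. In particular, $w^*$ is admissible. With $\|u\|_H^2=u^\top Hu$ and $\varphi(s)=(s-\lfloor s\rfloor)(\lceil s\rceil-s)$, define
$$G(\tau)=\min_{v\in\mathbb Z^r}\tfrac12\|v-\tau\|_H^2,\qquad V(w,\tau)=\min_{v\in\mathbb R^r}\Big\{\tfrac12\|v-\tau\|_H^2+\tfrac12\sum_pw_p\varphi(p\cdot v)\Big\}.\tag{3}$$
Both functions are continuous and $\mathbb Z^r$-periodic in $\tau$. The first is the closest vector problem. For admissible $w$, the second is a convex problem, because
$$s^2+\varphi(s)=\max_{\beta\in\mathbb Z}\ \{(2\beta+1)s-\beta(\beta+1)\}\tag{4}$$
is the piecewise linear interpolation of $s^2$ at the integers.

**Bounds.** Let $\xi^1,\dots,\xi^B$ be independent copies of $\xi$. Let $\hat Q_B$ be the largest convex function that is at most $B^{-1}\sum_iQ(Ax,\rho\xi^i)$ at every $x\in\rho X\cap\mathbb Z^n$. The *Lagrangian bound* with bundles of size $B$ is, in its primal form,
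$$\nu_B=\inf_{x\in\rho X}\ \{c\cdot x+\mathbb E\,\hat Q_B(x)\}.$$
Ordinary dual decomposition is the case $B=1$, and $\nu_{\rm LP}\le\nu_1\le\nu_B\le\nu_{\rm IP}$.

Suppose that a variable $z$ satisfies $z\ge\ell(x)$ and $z\ge\ell(x)+\gamma(p\cdot x-\beta)$, where $\ell$ is affine, $\gamma>0$, $p$ is integral and $\beta\notin\mathbb Z$. For integer $x$ it then satisfies the *MIR inequality*
$$z\ge\ell(x)+\gamma(\lceil\beta\rceil-\beta)(p\cdot x-\lfloor\beta\rfloor).\tag{5}$$
This is Corollary 1 of Bodur and Luedtke (2014) with scaling parameter $1/\gamma$. We allow the two inequalities to be any linear inequalities implied by the current relaxation, including the first-stage constraints.

We write $\nu_{\rm S}$ for the bound obtained by adding to each scenario the single MIR inequality specified in Section 4.3. We write $\nu^j_{\rm agg}$ for the bound after $j$ rounds of (5) on the *aggregated* relaxation
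$$\{(x,z):x\in\rho X,\ z\ge\mathbb E\,Q(Ax,\rho\xi)\},$$
where a round adds all inequalities (5) available at its start. This relaxation is the master problem of single-cut Benders decomposition.

## 4. Analysis of the bounds

Assumptions (A1)–(A4) are in force in Sections 4.1–4.4. Constants may depend on the instance, but not on $\rho$ or $B$. Since $\tau_\rho$ is bounded, it suffices to prove each asymptotic statement along subsequences on which $\tau_\rho$ converges to some $\tau$.

### 4.1. Local form of the problem

Let $\sigma(x)$ be the sum of the slacks of those constraints of $\rho X$ that are tight on all of $\rho\Phi$. Then $\sigma(x)\ge1$ at integer points of $\rho X$ outside $\rho\Phi$. There are constants $c_0,C>0$ such that, for $x\in\rho X$,
$$g\cdot(x-t)\ge c_0\sigma(x),\qquad |A(x-t)-U(v(x)-\tau_\rho)|\le C\sigma(x).\tag{6}$$
The first inequality follows from a strictly complementary dual solution of $\min_Xg\cdot x$. The second holds because $A-UP$ vanishes on $L$, so its rows are combinations of the tight constraints.

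For a scenario $\xi$, let $k$ and $l$ index the largest and second largest of the values $Z_j(\xi)$. Put $s=\rho(Z_k-Z_l)$. The Benders inequality that is tight at $t$ has right-hand side $\ell(x)=\rho\alpha_k\cdot\xi-\theta_k\cdot Ax$. We have $Q(Ax,\rho\xi)=\ell(x)+R(A(x-t))$, where
$$R(\chi)=\max_j\ \{(\theta_k-\theta_j)\cdot\chi-\rho(Z_k-Z_j)\}\ge0.$$
Let $\bar R=\mathbb ER$. Since $c\cdot x+\mathbb E\ell(x)=\nu_{\rm LP}+g\cdot(x-t)$,
$$F_\rho(x)-\nu_{\rm LP}=g\cdot(x-t)+\bar R(A(x-t)).\tag{7}$$

Keeping only the indices $k$ and $l$ in $R$ gives the function
$$J(v)=(b_{kl}\cdot(v-\tau_\rho)-s)^+.$$
If $b_{kl}$ is a positive multiple of a primitive integer vector $p$, then $J$ is a function of $p\cdot v$. In that case, let $\hat J$ be its piecewise linear interpolation at the integer values of $p\cdot v$. Otherwise let $\hat J=J$.

**LEMMA 1.** *(a) For fixed $M$, we have $\mathbb P(s\le M)=O(1/\rho)$. The probability that three of the $Z_j$ lie within $M/\rho$ of the largest is $O(1/\rho^2)$.*

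*(b) The function $\rho\bar R$ is uniformly bounded on bounded sets. Locally uniformly in $v$,*
$$\rho\bar R(U(v-\tau_\rho))\to\tfrac12\|v-\tau\|_H^2,\qquad \rho\,\mathbb E\hat J(v)\to\tfrac12\|v-\tau\|_H^2+\tfrac12\sum_pw_p^*\varphi(p\cdot v).$$

*Proof.* By (A1), integrals of $f$ over affine subspaces of codimension one or two are uniformly bounded. By (A2), a difference $Z_k-Z_l$ is nonconstant or a nonzero constant. Two differences $Z_k-Z_l$ and $Z_k-Z_j$ either have independent linear parts or cannot both be near zero. This proves (a).

Fix an ordered pair $(k,l)$. On the event that these are the first and second indices, the density of $Z_k-Z_l$ at $\delta>0$ is $|\alpha_k-\alpha_l|^{-1}$ times the integral of $f$ over
$$\{Z_k-Z_l=\delta,\ \ Z_l\ge Z_j\text{ for all }j\ne k\}.$$
Triple ties are null within the hyperplane $Z_k=Z_l$. By dominated convergence, this density therefore tends to $\kappa_{kl}$ as $\delta\downarrow0$. So on this event $s$ has density $(\kappa_{kl}+o(1))/\rho$, uniformly on bounded intervals. The same is trivially true if $\alpha_k=\alpha_l$.

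For bounded arguments, $R$, $J$ and $\hat J$ are bounded and vanish unless $s$ is bounded. Hence $\rho\bar R$ is bounded on bounded sets. Moreover, $R(U(v-\tau_\rho))=J(v)$ outside an event of probability $O(1/\rho^2)$. Now $\int_0^\infty(a-s)^+ds=(a^+)^2/2$. Adding the two orderings of every pair gives the first limit, both for $\rho\bar R$ and for $\rho\,\mathbb EJ$.

For a rational kink, the two orderings together place the breakpoint at every real position $p\cdot v=\beta$, with limiting intensity $\kappa_{kl}\gamma\,d\beta/\rho$. If $a=p\cdot v\in[0,1]$, then $\hat J(v)-J(v)$ vanishes for $\beta\notin[0,1]$. For $\beta\in[0,1]$ it equals $\gamma[(1-\beta)a-(a-\beta)^+]$, under either ordering. Its integral over $\beta$ is $\gamma\varphi(a)/2$, and other values of $a$ follow by integer translation. The kink thus adds $\kappa_{kl}\gamma^2\varphi(p\cdot v)/2$ to the limit. □

We will use a standard consequence of convexity. If convex functions converge locally uniformly to a positive definite quadratic function, then their sublevel sets at any fixed level are eventually uniformly bounded. Their minima over $\mathbb R^r$ and over $\mathbb Z^r$ therefore converge.

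### 4.2. The integrality gap

**THEOREM 1.** *Under (A1)–(A4),*
$$\rho(\nu_{\rm IP}-\nu_{\rm LP})=G(\tau_\rho)+o(1).$$
*For large $\rho$, every optimal solution $x$ lies in $\rho\Phi$ and satisfies $\frac12\|v(x)-\tau_\rho\|_H^2\le G(\tau_\rho)+o(1)$. If $v\in\mathbb Z^r$ is closest to $\tau_\rho$, then $x(v)$ is feasible and within $o(1/\rho)$ of optimal.*

*Proof.* By (6) and (7), an integer point outside $\rho\Phi$ costs at least $\nu_{\rm LP}+c_0$. An integer point $x\in\rho\Phi$ costs $\nu_{\rm LP}+\bar R(U(v(x)-\tau_\rho))$, and $v(x)$ is integral. For large $\rho$, every integer $v$ in a given bounded set arises in this way from $x(v)$. The claims now follow from Lemma 1(b) and the convergence of minima. □

If $\nu_{\rm LP}>0$, the relative gap is thus $O(1/\rho^2)$. The absolute gap has exact order $1/\rho$ along any sequence of volumes for which $\tau_\rho$ stays away from $\mathbb Z^r$. Statements about the fraction of the gap closed refer to such sequences.

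### 4.3. Scenario-wise bounds

We first specify the MIR inequality of a scenario. By (6), its Benders inequalities with indices $k$ and $l$ imply, on $\rho X$ and for a suitable constant $C_1$,
$$z\ge\ell(x)-C_1\sigma(x),\qquad z\ge\ell(x)-C_1\sigma(x)+b_{kl}\cdot(v(x)-\tau_\rho)-s.$$
If $b_{kl}=\gamma p$, we add the inequality (5) for this pair. This is legitimate because $p\cdot v(x)$ has integer coefficients. If there is no such $p$, or if the breakpoint is already integral, we add nothing. In every case the resulting inequalities imply
$$z\ge\ell(x)-C_1\sigma(x)+\hat J(v(x)).\tag{8}$$
They are valid at the integer points of $\rho X$, so $\nu_{\rm S}\le\nu_1$.

To bound $\nu_B$ from above, we write a fractional point as an average of nearby integer points.

**LEMMA 2.** *Let $b\in\mathbb R^r$ and $\varepsilon>0$. There is an $M'$ such that every $v\in\mathbb R^r$ is a convex combination of integer points $u$ with $|u-v|\le M'$ and the following property. If $b$ is a positive multiple of a primitive integer vector $p$, then $p\cdot u\in\{\lfloor p\cdot v\rfloor,\lfloor p\cdot v\rfloor+1\}$. Otherwise $|b\cdot(u-v)|\le\varepsilon$.*

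*Proof.* In the first case, change basis unimodularly so that $p\cdot v$ is the first coordinate, and use the vertices of a unit cube containing $v$. The case $b=0$ is immediate.

In the remaining case, $b\cdot\mathbb Z^r$ is dense in $\mathbb R$. Choose an integer vector $u_0$ with $0<b\cdot u_0\le\varepsilon$. Take any point of the hyperplane through $v$ orthogonal to $b$, round it, and add a suitable multiple of $u_0$. This gives an integer point $u$ with $0\le b\cdot(u-v)\le\varepsilon$, at a distance from the starting point bounded by a constant $M''$.

Apply this to $v+2M''e$ for each unit vector $e\perp b$. The resulting point has $e\cdot(u-v)>0$. By separation, some convex combination of these points lies on the ray $v+\mathbb R_+b$. The same argument gives a combination on the opposite ray, and $v$ lies between the two. □

**THEOREM 2.** *Assume (A1)–(A4), and let $B=B(\rho)\ge1$.*

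*(a) If $B/\rho\to0$, then both $\rho(\nu_{\rm S}-\nu_{\rm LP})$ and $\rho(\nu_B-\nu_{\rm LP})$ equal $V(w^*,\tau_\rho)+o(1)$.*

*(b) If the vectors $\theta_k$ are rational, then $0\le\nu_B-\nu_{\rm S}=O(B/\rho^2)$.*

*(c) If $B/\rho\to\infty$, then $\rho(\nu_{\rm IP}-\nu_B)\to0$.*

*Proof.* We begin with a lower bound on $\nu_{\rm S}$. Its objective is at least $F_\rho$, and its optimal value is at most $\nu_{\rm IP}=\nu_{\rm LP}+O(1/\rho)$. By (6) and (7), a minimizer $x$ has $\sigma(x)=O(1/\rho)$ and $\bar R(A(x-t))=O(1/\rho)$. The functions $\bar R$ are uniformly Lipschitz, so also $\bar R(U(v(x)-\tau_\rho))=O(1/\rho)$. Hence $|v(x)|\le M_0$ for a constant $M_0$. We enlarge $M_0$ so that this ball contains the minimizers defining $V(w^*,\tau)$.

Choose $M_1$ so that $\hat J(v)=0$ whenever $|v|\le M_0$ and $s>M_1-1$. Use (8) in the scenarios with $s\le M_1$, and $z\ge\ell(x)$ in the others. This gives
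$$\nu_{\rm S}-\nu_{\rm LP}\ge\big(c_0-C_1\mathbb P(s\le M_1)\big)\sigma(x)+\mathbb E\hat J(v(x)).$$
By Lemma 1(a), for large $\rho$,
$$\nu_{\rm S}-\nu_{\rm LP}\ge\min_{|v|\le M_0}\mathbb E\hat J(v).\tag{9}$$

For the upper bound on $\nu_B$, fix $|v|\le M_0$ and $0<\varepsilon\le1$. For each ordered pair $(k,l)$, Lemma 2 supplies a distribution on integer points with mean $v$. These points lie in a ball whose radius depends only on $\varepsilon$. In a scenario with first and second indices $(k,l)$, the mean of $J$ under this distribution is at most
$$\hat J(v)+\varepsilon\mathbf 1\{s\le M_1\}.$$
The last term is not needed if $b_{kl}$ is zero or a multiple of an integer vector.

Let $M_2$ bound $|b_{jj'}\cdot(u-\tau_\rho)|$ for all pairs $j,j'$ and all $u$ in the ball. Call a scenario *active* if $s\le M_2$. Call it *exceptional* if three of its values $Z_j$ lie within $M_2/\rho$ of the largest. On the ball, $R(U(u-\tau_\rho))$ is at most $M_2$. It vanishes if the scenario is not active, and it equals $J(u)$ if the scenario is not exceptional.

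If a bundle has exactly one active scenario, use that scenario's distribution to write $x(v)$ as an average of integer points $x(u)$. For other bundles use any of the distributions. Then $\hat Q_B(x(v))$ is at most the average, over the scenarios $i$ of the bundle, of
$$\ell^i(x(v))+\hat J^i(v)+\varepsilon\mathbf 1\{s^i\le M_1\}+M_2\mathbf 1\{i\text{ exceptional}\}+M_2\mathbf 1\{i\text{ and another scenario active}\}.$$
By Lemma 1(a) and independence, the last two events have probabilities $O(1/\rho^2)$ and $O(B/\rho^2)$. Since $g\cdot(x(v)-t)=0$, we obtain
$$\nu_B-\nu_{\rm LP}\le\min_{|v|\le M_0}\mathbb E\hat J(v)+\frac{C\varepsilon}\rho+\frac{C_\varepsilon B}{\rho^2}.\tag{10}$$
Part (a) follows from (9), (10), $\nu_{\rm S}\le\nu_B$ and Lemma 1(b), by letting $\rho\to\infty$ and then $\varepsilon\to0$. With rational $\theta_k$, the term $C\varepsilon/\rho$ is absent, which proves (b).

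For (c), let $R_B$ be the average of $R$ over a bundle. Taking a convex envelope commutes with adding an affine function, and the envelope is at least the minimum of the original values. Hence
$$\nu_B-\nu_{\rm LP}\ge\mathbb E\min_{x\in\rho X\cap\mathbb Z^n}\{g\cdot(x-t)+R_B(A(x-t))\}\ge\mathbb E\min\Big\{c_0,\ \inf_{v\in\mathbb Z^r}R_B(U(v-\tau_\rho))\Big\}.$$
At a bounded argument, $R$ is bounded and is nonzero with probability $O(1/\rho)$. The variance of $\rho R_B$ is therefore $O(\rho/B)$, which tends to zero. By Lemma 1(b), the convex functions $\rho R_B(U(v-\tau_\rho))$ converge in probability to $\frac12\|v-\tau\|_H^2$ at every $v$. By convexity this convergence is locally uniform in probability, so their infima over $\mathbb Z^r$ converge in probability to $G(\tau)$. These infima are nonnegative, and thus $\liminf\rho(\nu_B-\nu_{\rm LP})\ge G(\tau)$. Theorem 1 and $\nu_B\le\nu_{\rm IP}$ finish the proof. □

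The formula identifies when dual decomposition is useless and when it is exact.

**COROLLARY 1.** *Assume (A1)–(A4).*

*(a) If no kink is rational, then $\nu_B=\nu_{\rm LP}+o(1/\rho)$ for every $B=o(\rho)$. Suppose that $A=I$ and $\theta_k=T^\top\alpha_k$, with fixed distinct $\alpha_k$. Then, outside a null set of matrices $T$, no kink is rational whenever $\dim\Phi\ge2$.*

*(b) We have $V(w^*,\tau)=G(\tau)$ for all $\tau$ if and only if every kink is rational and every $r$ linearly independent kink normals have determinant $\pm1$.*

*Proof.* The first claim of (a) holds because $V(0,\tau)=0$. For the second, fix a pair $k\ne l$ and a face of $X$ of dimension at least two. The linear map $T\mapsto U^\top T^\top(\alpha_k-\alpha_l)$ is onto $\mathbb R^r$, and the multiples of integer vectors form a null set when $r\ge2$. There are finitely many pairs and faces.

For (b), let $\Psi(v)=\frac12\|v\|_H^2+\frac12\sum_pw^*_p\varphi(p\cdot v)$. Varying $\tau$ adds an arbitrary linear function to $\Psi$. By conjugacy, equality for all $\tau$ means that $\Psi$ is the convex envelope of its values on $\mathbb Z^r$. That envelope is locally polyhedral.

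If some kink is not rational, then $H-\sum_pw_p^*pp^\top$ is nonzero, and $\Psi$ is strictly convex along some line. So equality fails. If all kinks are rational, (4) shows that $\Psi$ is piecewise linear, with the cells of the arrangement $\{p\cdot v\in\mathbb Z:w^*_p>0\}$ as its maximal pieces. These cells are bounded by (A4). Equality then holds exactly when all their vertices are integral, which is the determinant condition. □

The arrangements in part (b) are the lattice dicings of Erdahl and Ryshkov (1994).

### 4.4. Aggregated mixed-integer rounding

Scenario-wise methods are tied to the weights $w^*$. After aggregation, MIR can realize any admissible weights. We first show that good weights exist.

**LEMMA 3.** *Fix $\tau\in\mathbb R^r$.*

*(a) For each admissible $w$, there is an admissible $w'$ with at most $(r+1)(r+2)/2$ nonzero entries and $V(w',\tau)\ge V(w,\tau)$.*

*(b) Some admissible $w$ has $V(w,\tau)\ge G(\tau)/(5r)$. Some admissible $w$ with at most one nonzero entry has $V(w,\tau)\ge G(\tau)/(5r^2)$.*

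*Proof.* (a) Let $\bar v$ attain $V(w,\tau)$. By (4) and the optimality condition at $\bar v$, each $w_p$ can be split into weights $w_{p\beta}\ge0$, with $\beta\in\mathbb Z$ and $\beta\le p\cdot\bar v\le\beta+1$, so that the convex polynomial
$$\tfrac12\|v-\tau\|_H^2+\tfrac12\sum_{p,\beta}w_{p\beta}(p\cdot v-\beta)(\beta+1-p\cdot v)$$
has its minimum $V(w,\tau)$ at $\bar v$. Polynomials of degree at most two form a space of dimension $(r+1)(r+2)/2$. By Carathéodory's theorem, the sum can be rewritten with at most that many terms and nonnegative weights. Its quadratic part is unchanged, so the new weights are admissible. The claim follows from $(s-\beta)(\beta+1-s)\le\varphi(s)$.

(b) Let $\langle s\rangle$ be the distance from $s$ to $\mathbb Z$. The function $s\mapsto(s-a)^2+\varphi(s)$ interpolates $(s-a)^2$ at the integers, so its minimum is $\langle a\rangle^2$. For admissible $w$, it follows that
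$$V(w,\tau)\ge\tfrac12\sum_pw_p\langle p\cdot\tau\rangle^2.\tag{11}$$
We may assume $G(\tau)>0$ and scale $H$ so that $2G(\tau)=r$. Let $p\in\mathbb Z^r$ be random, with probabilities proportional to $\exp(-\pi p^\top H^{-1}p)$.

We use two estimates of Banaszczyk (1993, Lemmas 1.3 and 1.5). The first is $2\pi\,\mathbb E[pp^\top]\preceq H$. The second applies because $\tau$ is at $H$-distance $\sqrt r$ from the lattice, and reads
$$\frac{\sum_{v\in\mathbb Z^r}e^{-\pi\|v-\tau\|_H^2}}{\sum_{v\in\mathbb Z^r}e^{-\pi\|v\|_H^2}}\le2\big(\sqrt{2\pi e}\,e^{-\pi}\big)^r<0.36.$$
By Poisson summation, the left-hand side equals $\mathbb E\cos(2\pi p\cdot\tau)$. Since $1-\cos2\pi s\le2\pi^2\langle s\rangle^2$, we get
$$2\pi\,\mathbb E\langle p\cdot\tau\rangle^2\ge0.64/\pi>1/5.$$
Take $w_p$ to be $2\pi$ times the probability of $p$, restricted to a sufficiently large finite set. These weights are admissible, and (11) gives $V(w,\tau)\ge1/10=G(\tau)/(5r)$.

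Taking traces gives $\sum_pw_p\,p^\top H^{-1}p\le r$. Hence some $p\ne0$ has $\langle p\cdot\tau\rangle^2\ge p^\top H^{-1}p/(5r)$. The single weight $1/(p^\top H^{-1}p)$ on this $p$ is admissible, and (11) gives the second claim. □

**THEOREM 3.** *Assume (A1)–(A4). If $w$ is admissible and has $j$ nonzero entries, then*
$$\rho(\nu^j_{\rm agg}-\nu_{\rm LP})\ge V(w,\tau_\rho)-o(1).$$
*Moreover, $\rho(\nu^1_{\rm agg}-\nu_{\rm LP})\ge G(\tau_\rho)/(5r^2)-o(1)$. For $j=(r+1)(r+2)/2$ and every $B=o(\rho)$,*
$$\rho(\nu^j_{\rm agg}-\nu_{\rm LP})\ge G(\tau_\rho)/(5r)-o(1)\qquad\text{and}\qquad\nu^j_{\rm agg}\ge\nu_B-o(1/\rho).$$

*Proof.* List the nonzero weights as $w_1,\dots,w_j$, on vectors $p_1,\dots,p_j$. For $0\le i\le j$, let
$$\Psi_i(v)=\tfrac12\|v-\tau\|_H^2+\tfrac12\sum_{i'\le i}w_{i'}\varphi(p_{i'}\cdot v).$$
We show by induction on $i$ that, for every affine function $a\le\Psi_i$, the relaxation after $i$ rounds implies
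$$\rho\,(z-\mathbb E\ell(x))\ge a(v(x))-C\sigma(x)-o(1).\tag{12}$$
Here $C$ and the $o(1)$ term may depend on $a$, but not on $x$.

Let $i=0$. By Lemma 1(b), the function $\rho\bar R(U(v-\tau_\rho))-a(v)$ attains its minimum at a bounded point $v_\rho$, and this minimum is at least $-o(1)$. So $\bar R$ has a subgradient $\zeta$ at $U(v_\rho-\tau_\rho)$ with $\rho U^\top\zeta=\nabla a$. Since $\rho\bar R$ is convex and bounded on bounded sets, $|\zeta|=O(1/\rho)$. The Benders inequality defined by $\zeta$, together with (6), gives (12).

For the induction step, write $s=p_i\cdot v$ and $\Theta(v)=\Psi_{i-1}(v)-w_is^2/2$. The function $\Theta$ is convex, by admissibility and (4), and
$$\Psi_i=\Theta+\frac{w_i}2\big(s^2+\varphi(s)\big).$$
Every affine minorant of $\Psi_i$ lies below a supporting affine function with the same slope. By (4), a supporting function is a convex combination of at most two functions
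$$a_0(v)+\frac{w_i}2\big((2\beta+1)s-\beta(\beta+1)\big),\tag{13}$$
where $a_0\le\Theta$ is affine and $\beta\in\mathbb Z$. It is enough to derive (12) for (13).

The tangents to $s^2$ at $\beta$ and $\beta+1$ give two affine minorants of $\Psi_{i-1}$:
$$a_0+\frac{w_i}2(2\beta s-\beta^2),\qquad a_0+\frac{w_i}2\big(2(\beta+1)s-(\beta+1)^2\big).$$
By induction, (12) holds for both after $i-1$ rounds. After weakening, we may assume that the two error terms are equal. The right-hand sides then differ by $w_i(p_i\cdot v(x)-\beta-\frac12)$, so (5) applies. It adds $w_i(s-\beta)/2$ to the first minorant, which gives exactly (13). This completes the induction.

Now apply (12) to the constant function $a=V(w,\tau)\le\Psi_j$. With (6), it yields
$$c\cdot x+z-\nu_{\rm LP}\ge(c_0-C/\rho)\sigma(x)+\frac{V(w,\tau)-o(1)}\rho,$$
which proves the first claim. The others follow by choosing $w$ for the limit point $\tau$ from Lemma 3, and by using Theorem 2(a). □

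The proof uses fewer than $4^j$ MIR inequalities. This count does not depend on the volume, but it is exponential in the number of rounds. We make no claim about the time needed to find the best weights.

### 4.5. Mixed-integer recourse

In this subsection, let $A=I$ and $Q(x,h)=\vartheta(h-Tx)$, where
$$\vartheta(s)=\min\{q\cdot u:Wu=s,\ u\in\mathbb Z_+^{n_1}\times\mathbb R_+^{n_2}\}.$$
We assume that $W$ is integral, that $\vartheta$ and its LP relaxation are finite on $\mathbb R^m$, and that $\xi$ has a density and a finite mean. The value $\nu_{\rm LP}$ now relaxes integrality in both stages. We define $x^*$, $g$, $\Phi$, $L$ and $x_\rho$ from that relaxation. Of the earlier assumptions we keep only (A3) and the restriction on $\rho$.

We need two known facts. First, $\vartheta$ exceeds its LP relaxation by at most a constant (Cook et al. 1986). Second, by Theorem 2.9 of Romeijnders et al. (2016), there are dual feasible bases $W_k$, with dual solutions $\alpha_k$, whose cones $K_k=W_k\mathbb R_+^m$ cover $\mathbb R^m$ and have disjoint interiors. For each $k$ there is a bounded function $\psi_k\ge0$, periodic with respect to $W_k\mathbb Z^m$, such that
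$$\vartheta(s)=\alpha_k\cdot s+\psi_k(s)$$
at all points of $K_k$ farther than some fixed distance from its boundary.

Let $P_k=\mathbb P(\xi-Tx^*\in K_k)$ and $\psi_k^-(s)=\inf_{u\in L\cap\mathbb Z^n}\psi_k(s-Tu)$. We write $[\psi]$ for the mean of a periodic function over a period.

**THEOREM 4.** *Under the assumptions of this subsection:*

*(a) $\nu_{\rm IP}-\nu_{\rm LP}\to\sum_kP_k[\psi_k]$.*

*(b) $\limsup(\nu_1-\nu_{\rm LP})\le\sum_kP_k[\psi_k^-]$. If $x^*$ is an interior point of $X$, then $\nu_1-\nu_{\rm LP}$ converges to this value.*

*(c) Outside a null set of matrices $T$, we have $\nu_1-\nu_{\rm LP}\to0$ whenever $\dim\Phi\ge1$.*

*Proof.* For $u\in\mathbb Z_+^m$, adding basic columns gives $\vartheta(s+W_ku)\le\vartheta(s)+\alpha_k\cdot W_ku$. Taking all entries of $u$ large, we obtain
$$\vartheta(s)\ge\alpha_k\cdot s+\psi_k(s)\qquad\text{for all }s.\tag{14}$$
Let $k(\xi)$ index the cone containing $\xi-Tx^*$. Then
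$$c\cdot x+\mathbb E[\alpha_{k(\xi)}\cdot(\rho\xi-Tx)]=\nu_{\rm LP}+g\cdot(x-t).$$
Consider the points $x$ within any fixed distance of $t$, and take $k=k(\xi)$ and $s=\rho\xi-Tx$. The two sides of (14) differ by a bounded amount. With probability tending to one, they are equal for all these $x$.

Also, for any bounded measurable function $\psi$ with the periods of $\psi_k$,
$$\mathbb E[\mathbf 1\{k(\xi)=k\}\,\psi(\rho\xi-s)]\to P_k[\psi]\qquad\text{uniformly in }s.\tag{15}$$
To see this, approximate the restricted density in $L^1$ by a continuous function with compact support, and integrate over one period cell at a time.

For (a), apply (14) and (15) at an arbitrary feasible $x$ to get the lower bound. Evaluating the objective at $x_\rho$ gives the upper bound.

For (b), define
$$\psi_k^M(s)=\min\ \sum_u\lambda_u\psi_k(s-Tu),$$
where the minimum is over probability distributions $\lambda$ with mean zero on $\{u\in L\cap\mathbb Z^n:|u|\le M\}$. Writing $x_\rho$ as an average of the points $x_\rho+u$ and using (15) gives $\limsup(\nu_1-\nu_{\rm LP})\le\sum_kP_k[\psi_k^M]$.

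We claim that $\psi_k^M\downarrow\psi_k^-$ almost everywhere. Fix $\varepsilon>0$ and let $\Omega=\{\psi_k<\psi_k^-+\varepsilon\}$. The function $\psi_k^-$ is invariant under translation by $T(L\cap\mathbb Z^n)$. So for each $s$ there is a $u_0\in L\cap\mathbb Z^n$ with $s-Tu_0\in\Omega$. Let $e_1,e_2,\dots$ be a basis of $L\cap\mathbb Z^n$. By Poincaré recurrence on the torus, for almost every $s$, each sequence $u_0\pm Ne_i$, $N=1,2,\dots$, contains infinitely many $u$ with $s-Tu\in\Omega$. The convex hull of these $u$ contains zero. This proves the claim, and dominated convergence gives the upper bound in (b).

If $x^*$ is interior, then $L=\mathbb R^n$. By (14), the affine function $\alpha_k\cdot(\rho\xi-Tx)+\psi_k^-(\rho\xi)$ is then at most $Q(x,\rho\xi)$ at every integer $x$. Taking $k=k(\xi)$ and using (15) gives the matching lower bound.

For (c), fix a face of positive dimension and a nonzero $u\in L\cap\mathbb Z^n$. For almost every $T$, the multiples of $Tu$ are dense modulo each $W_k\mathbb Z^m$. Since $\vartheta$ is finite everywhere, the continuous columns of $W$ have rank $m$ and generate a cone with nonempty interior. On that cone, (14) gives $\psi_k(s)\le\vartheta(s)-\alpha_k\cdot s\le C|s|$. Every dense orbit therefore contains points where $\psi_k$ is arbitrarily small, and $\psi_k^-=0$. There are finitely many faces, so (c) follows from (b). □

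For example, take simple integer recourse with positive costs and a positive probability of shortage. The limit in (a) is then positive. Dual decomposition closes all of it if $T$ is integral and $x^*$ is interior, and none of it in the situation of (c).

## 5. Illustrations

### 5.1. A rotated newsvendor problem

Let $n=m=2$, $A=I$, $c=0$ and $Q(x,h)=\|h-Tx\|_1$, where $T$ is a rotation by an angle $\omega$. Let $\xi$ be normal with mean $Tx^*$ and identity covariance, and let $X$ be a box with $x^*$ in its interior. The kink directions are the rows of $T$. We have $H=\eta I$ with $\eta=\sqrt{2/\pi}$, so
$$G(\tau)=\frac\eta2\big(\langle\tau_1\rangle^2+\langle\tau_2\rangle^2\big).$$
The asymptotic gap does not depend on $\omega$, and its mean over $\tau\in[0,1]^2$ is $\eta/12$.

The strength of dual decomposition does depend on $\omega$. It is asymptotically exact for $\omega=0$, and it gains nothing if $\tan\omega$ is irrational. If the rows of $T$ are $(3,4)/5$ and $(-4,3)/5$, both weights equal $\eta/25$. Then $V(w^*,\tau)\le\eta/100$, which is 12% of the mean gap.

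For every $\omega$, placing weight $\eta$ on each of the two unit vectors is admissible. By (11) and Theorem 3, two rounds of aggregated MIR asymptotically close the entire gap.

With a general invertible $T$ in dimension $n$, the same example has $H=\eta T^\top T$. The limit problem in Theorem 1 is thus the general closest vector problem, which is NP-hard to approximate within any constant (Arora et al. 1997).

### 5.2. Multiclass staffing and scheduling

In the model of Bodur and Luedtke (2014), the abandonment cost in a period with staffing levels $y$ and arrival volumes $\lambda\ge0$ is
$$\max_\gamma\Big\{\gamma\cdot\lambda-\sum_iy_i\max_j\mu_{ij}\gamma_j\Big\}.$$
Here $\mu_{ij}$ are the service rates, and each $\gamma_j$ ranges between zero and the penalty for class $j$. The sum over periods has the form (1). The set $\mathcal K$ indexes the vertices of the subdivision on which all the server prices $\max_j\mu_{ij}\gamma_j$ are linear.

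If all staffing levels at $x^*$ are positive, these vertices lift to vertices of the epigraph of a convex function, and (A2) holds. Under (A1), (A3) and (A4), and with a bounded rational first-stage region, Theorems 1–3 apply. Breaks and limits on part-time schedules are allowed.

Suppose in addition that $A(L\cap\mathbb Z^n)$ contains all integer staffing vectors, so that we can take $U=I$. A kink is an edge of the subdivision. Along an edge, the prices change on one connected set of classes and pools. Either only one pool changes its price, and the normal is a unit vector, or two pools that share a class $j$ change their prices in the ratio $\mu_{ij}:\mu_{i'j}$.

If these ratios are irrational, only single-pool kinks are rational. Dual decomposition then asymptotically does no more than interpolate each staffing level separately between integers. With the ratio $0.9$ used in the experiments of Bodur and Luedtke, a rational kink involving several pools has $|p|^2\ge9^2+10^2=181$. Its weight in $w^*$ is at most $1/181$ of its contribution to the trace of $H$. Aggregated MIR is not subject to this loss.

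## 6. Concluding remarks

Under (A1)–(A4), a high-volume stochastic integer program with continuous recourse reduces to a linear relaxation and a closest vector problem. A single scenario almost never has more than one kink near the LP optimum. Convexifying it therefore achieves no more, to leading order, than rounding a pair of Benders inequalities, and achieves nothing if the kink is irrational. The curvature that determines the gap appears only when a number of scenarios much larger than $\rho$ is combined at random. Aggregation supplies this curvature to MIR while the subproblems remain linear programs.

We have not determined the bound for bundle sizes proportional to $\rho$, or the sample size at which a sample average approximation inherits these limits. Integer-valued demand and multistage models also require separate analysis.
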